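# The Price of Population Monotonicity in Online Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online apportionment method uses later elections to make up for earlier rounding errors. Cembrano, Correa, Griesbach, and Verdugo showed that this keeps each of $n$ parties within $(n-1)/2$ seats of its cumulative quota forever. We ask how much of this guarantee survives if the method must be *monotone*: additional votes for one party never increase another party's seat total. As in their model, methods see the votes only through the quotas.

For two parties nothing is lost. For $n\ge3$, the optimal deviation after $T$ elections, in the worst case over house sizes, is exactly $(n-1)T/2$. It is attained by running Webster's method separately in each election. The lower bound holds even for methods that know the future and ignore local quota, and a bound of $T/6$ holds for every choice of house sizes. For lotteries over monotone methods in single-seat elections with $n\ge 3$, the optimal expected deviation is $\Theta(\sqrt T)$. In contrast, if monotonicity is required only when voters switch parties, and local quota is not imposed, an online method achieves deviation $\lceil\log_2n\rceil$.

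## 1 Introduction

An apportionment method turns fractional quotas into whole seats. The classical theory judges it by how close it stays to the quotas and by whether it responds sensibly to changes in the votes. Balinski and Young [2010] showed that these aims conflict: in general, no method both respects quota and avoids the population paradox. In a single election, however, the conflict is mild. Webster's method avoids the paradox and errs by at most $(n-1)/2$ seats, however large the house is.

When elections are repeated, small errors can accumulate. Cembrano, Correa, Griesbach, and Verdugo [2025], henceforth CCGV, proposed an online model in which a method may use its earlier errors to decide how to round. Their greedy method rounds up the parties that are furthest behind. Its cumulative deviation never exceeds $(n-1)/2$, which is optimal among online methods that respect quota in each election.

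Memory also creates new paradoxes. Suppose that three parties contest one seat twice, with vote counts $(5,4,1)$ and then $(2,3,5)$. The greedy method gives the first seat to party 1 and the second to party 2. Now give party 1 ten more votes in the first election. It still wins the first seat, but the second goes to party 3. Thus party 3 gains a seat only because a rival did better.

This suggests a question that, to our knowledge, has not been considered: *how much of its accumulated error can a method correct without such paradoxes?*

### 1.1 Our Contribution

Call a method *monotone* if raising one party's vote count in one election never raises the seat total of another party.

**Deterministic methods.** With at least three parties, memory is worthless in the worst case (Theorem 1). After $T$ elections, every monotone method has deviation at least $T/6$, whatever the house sizes. As the houses grow with $n$ and $T$ fixed, the optimal deviation tends to $(n-1)T/2$, the guarantee of Webster's method run without memory. This is $T$ times the bound of CCGV. The lower bounds use only positive votes and apply to offline methods too.

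**Randomized methods.** For three parties, CCGV give an ex-ante proportional lottery whose deviation is always below one seat. For single-seat elections and $n\ge3$, we show that every lottery over monotone methods has expected deviation $\Omega(\sqrt T)$ on some fixed instance (Theorem 2). Independent draws match this bound.

**Vote transfers.** A weaker axiom asks only that a party not lose seats when voters switch to it. We give an online method that satisfies it with deviation at most $\lceil\log_2n\rceil$, although it need not respect local quota. We also show that this axiom, together with local quota, forces linear deviation on methods that skip uncontested elections and start as the greedy method does (Theorem 3).

### 1.2 Further Related Work

Population monotonicity in a single election is treated by Balinski and Young [2010] and, for randomized methods, by Gölz, Peters, and Procaccia [2025] and Correa et al. [2024]. Their impossibility results concern exact quota and do not exclude a deviation that stays bounded over time.

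For single-seat elections with positive votes, the greedy method is the greedy algorithm for the chairman assignment problem [Tijdeman 1980; Coppersmith et al. 2011]. It is also known as the modified Frege method [Conze, Janson, and Öberg 2026]. Closest to our question, Harrenstein, Lackner, and Lackner [2022] observed that the static apportionment method it induces fails population monotonicity. We bound the deviation of all monotone methods. Without monotonicity, Bansal et al. [2026] recently determined the order of the optimal deviation over a finite horizon in the related carpool problem.

Our main tool, Lemma 1, is in the spirit of Roberts' [1979] theorem on affine maximizers. Elections play the role of agents, and logarithms of vote counts play the role of valuations. Its proof uses the ultrahyperbolic equation of John [1938] and the classical device of tracking finitely many points through their holomorphic power sums. None of these authors' theorems is needed in the proof.

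## 2 Instances, Axioms, and Memoryless Methods

Fix $n\ge2$ parties, a horizon $T$, and house sizes $H^1,\dots,H^T\in\mathbb N$. Party $i$ has a real vote count $x_i^t>0$ in election $t$, and we write $x_i=(x_i^t)_{t\in[T]}$. Its quotas and its cumulative quota are
$$v_i^t=H^t\frac{x_i^t}{\sum_jx_j^t},\qquad V_i=\sum_{t=1}^Tv_i^t .$$
Zero counts appear only in Section 5. We write $\mathbf 1$ for the all-ones vector, $e_t$ for a unit vector, and $\mathbb I[\cdot]$ for an indicator. Vector inequalities are coordinatewise.

A *rule* maps $(v^1,\dots,v^T)$ to seat totals $A\in\mathbb N_0^n$ with $\sum_iA_i=\sum_tH^t$. Its *deviation* is the supremum of $|A_i-V_i|$ over instances and parties. It is *monotone* if $A_i$ is nonincreasing in $x_j^t$ for all $j\ne i$ and all $t$. Since the number of seats is fixed, $A_i$ is then nondecreasing in $x_i^t$.

An *online method* irrevocably assigns the $H^t$ seats of election $t$ knowing only $v^1,\dots,v^t$. It satisfies *local quota* if party $i$ receives $\lfloor v_i^t\rfloor$ or $\lceil v_i^t\rceil$ of them. Its totals after $T$ elections form a rule, and it is monotone if these rules are. Lower bounds for rules therefore apply to all methods, online or offline.

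For $n=2$, setting $A_1=\lfloor V_1+1/2\rfloor$ after each election gives a monotone online method with local quota and deviation at most $1/2$. For general $n$, our benchmark is *repeated Webster*. In election $t$ it awards seats to the $H^t$ largest numbers $v_i^t/(k-1/2)$, where $i\in[n]$ and $k\in\mathbb N$, breaking ties by party index. The following properties are classical.

**Proposition 1.** *Repeated Webster is monotone and has deviation at most $(n-1)T/2$. It satisfies local quota when $n\le3$.*

*Proof.* Raising $x_j^t$ moves party $j$'s numbers up in the ranking and preserves the order of all others. Hence no other party gains a seat.

In one election with seat vector $a$, there is a multiplier $\rho$ such that $\eta_j=a_j-\rho v_j\in[-\frac12,\frac12]$ for all $j$. With $\xi=v_i/H<1$ we have $a_i-v_i=\eta_i-\xi\sum_j\eta_j$. Thus
$$|a_i-v_i|\le\frac{1-\xi}2+\xi\,\frac{n-1}2\le\frac{n-1}2 .$$
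The middle expression is less than $1$ when $n\le3$. Summing over the elections bounds the deviation. ∎

## 3 Deterministic Methods and Linear Deviation

Our main result is that Proposition 1 cannot be improved.

**Theorem 1.** *Let $n\ge3$ and $T\in\mathbb N$.*

1. *For all house sizes, every monotone rule has deviation at least $T/6$.*
2. *For every $\varepsilon>0$ there is $H_0=H_0(n,T,\varepsilon)$ such that, if all $H^t\ge H_0$, every monotone rule has deviation greater than $(n-1)T/2-\varepsilon$.*

**Corollary 1.** *For $n\ge2$, a monotone online method with deviation $o(T)$ exists if and only if $n=2$.*

**Three-party coordinates.** Fix a party $j\ne1$, and fix in each election the ratios between the counts of the parties outside $\{1,j\}$. Merging those parties turns a monotone rule into a monotone three-party rule, with the same seats and quotas for party 1. For three parties, put
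$$p_t=\log(x_2^t/x_1^t),\qquad q_t=\log(x_3^t/x_1^t).$$
A rule is then a function of $(p,q)\in\mathbb R^T\times\mathbb R^T$. The total $A_1$ is nonincreasing in every coordinate, and
$$V_1(p,q)=\sum_tH^t\nu(p_t,q_t),\qquad\nu(r,s)=\frac1{1+e^r+e^s}.$$
The *slice* through $(p,q)$ is the plane of points $(p+r\mathbf 1,q+s\mathbf 1)$ with $r,s\in\mathbb R$.

The first lemma limits the ways in which a monotone rule can link different elections.

**Lemma 1.** *For every monotone three-party rule there are finitely many nonzero integers $w_k$ and distinct triples $(\lambda_k,b_k,c_k)$, with $\lambda_k\in\mathbb R^T$ a probability vector and $b_k,c_k\in\mathbb R$, such that*
$$A_1(p,q)=f(p)+g(q)+\sum_kw_k\,\mathbb I[\lambda_k\cdot p<b_k]\,\mathbb I[\lambda_k\cdot q<c_k].\tag{1}$$
*Here $f(p)=\min_qA_1(p,q)$ and $g(q)=\min_pA_1(p,q)-\min A_1$. The identity holds on every slice outside finitely many lines, and hence almost everywhere.*

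Each product in (1) asks whether party 1 beats both rivals, up to fixed handicaps, in a weighted geometric mean of the votes. We call $\lambda_k$ its *direction*.

The proof is in Appendix A.1. On each slice, $A_1$ turns out to be a step function with finitely many corners. The power sums of these corners, viewed as complex numbers, are holomorphic in $p+\mathrm iq$. We show that the corners move affinely on some open set, and analytic continuation extends this to the whole space.

The weights $w_k$ may be negative, so we must rule out cancellation. The next two lemmas do so and are proved in Appendices A.2 and A.3.

**Lemma 2.** *Let $p,q\in\mathbb R^T$ and $\delta>0$. Let $R$ be the number of distinct directions among the indices $k$ with $|\lambda_k\cdot p-b_k|<\delta$ and $|\lambda_k\cdot q-c_k|<\delta$. Then*
$$A_1(p-\delta\mathbf 1,q-\delta\mathbf 1)-A_1(p+\delta\mathbf 1,q+\delta\mathbf 1)\ge R .$$

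**Lemma 3.** *Suppose that a monotone three-party rule satisfies $|A_1-V_1|\le\alpha$ everywhere. Then the following holds for almost every $q$. If $\underline p<\overline p$ and*
$$H^t\big(\nu(\underline p_t,q_t)-\nu(\overline p_t,q_t)\big)>3\alpha\quad\text{for every }t,$$
*then there is $p^*$ with $\underline p<p^*<\overline p$ such that $A_1(p^*-\delta\mathbf 1,q)-A_1(p^*+\delta\mathbf 1,q)\ge T$ for all $\delta>0$.*

For a function $G$ of $(p,q)$, write
$$\Box G(p,p';q,q')=G(p,q)-G(p',q)-G(p,q')+G(p',q').$$

**Arbitrary house sizes.** A rule with many independent directions has a large jump. A rule with few of them cannot follow the quotas.

*Proof of Theorem 1(1).* Merge parties so that $n=3$. Let $\alpha$ be the deviation and $R$ the rank of the vectors $\lambda_k$.

Choose $R$ indices with independent directions, and solve $\lambda_k\cdot p=b_k$ and $\lambda_k\cdot q=c_k$ for these indices. Apply Lemma 2 at this point and let $\delta\to0$. Since $V_1$ is continuous, $R\le2\alpha$.

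The common kernel of all the $\lambda_k$ has dimension $T-R$, so it contains a vector $u$ with at least $T-R$ nonzero coordinates. For almost every $(p,q)$ and all $L\in\mathbb N$, identity (1) gives
$$\Box A_1(p-Lu,\,p+Lu;\;q-Lu,\,q+Lu)=0 .$$
The function $\nu$ tends to $1$ when both arguments tend to $-\infty$, and to $0$ when either tends to $+\infty$. As $L\to\infty$, the same expression for $V_1$ therefore tends to $\sum_{t:u_t\ne0}H^t\ge T-R$. Hence $T-R\le4\alpha$, and so $T\le6\alpha$. ∎

**Large houses.** For the exact constant, we make party 1 very large. The other parties then hardly interact, so each can be placed at a jump of size $T$ simultaneously.

*Proof of Theorem 1(2).* We may assume that $\alpha:=(n-1)T/2-\varepsilon$ is positive. Choose integers
$$m>nT/\varepsilon,\qquad\ell=\lceil3\alpha\rceil+2,\qquad N>n^2(m\ell+1)^T(2\alpha+1),$$
and put $\gamma=1/(mnT)$. We use instances with $x_1^t=H^t$ and $x_j^t\in[\ell,(N+1)\ell]$ for $j\ge2$. Take $H_0$ so large that $|v_j^t-x_j^t|\le\gamma$ for all $j\ge2$ on these instances. Suppose that a monotone rule has deviation at most $\alpha$.

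For $k\in[N]$ let $Q_k=[k\ell,(k+1)\ell]^T$. Call a point of $Q_k$ a *grid point* if its coordinates are multiples of $1/m$. We first find $k_2,\dots,k_n$ with the following property.

> (★) For each $j\ge2$ and each grid point $x_j\in Q_{k_j}$, the value $A_j$ is the same for all choices of $x_i\in Q_{k_i}$, $i\notin\{1,j\}$.

Draw the $k_j$ independently and uniformly from $[N]$. Fix $j$ and the position of a grid point relative to its cube. Move the parties $i\notin\{1,j\}$, one at a time, from the bottom corner of $Q_{k_i}$ to its top corner. Each move decreases $A_j$ by a nonnegative integer.

Condition on all indices except $k_i$, and sum the decrease caused by party $i$ over $k_i\in[N]$. The sum telescopes. It is at most $2\alpha+2T\gamma\le2\alpha+1$, because $x_j$ is fixed. So each move has expected decrease at most $(2\alpha+1)/N$.

Over all $j$ and all grid points there are at most $n^2(m\ell+1)^T$ moves. Their expected total decrease is less than $1$, so for some choice of indices every decrease is zero. By monotonicity, this choice satisfies (★).

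Now fix $j\ge2$. Put the parties outside $\{1,j\}$ at the centers of their cubes and merge them. Perturb $q$ so that Lemma 3 applies and these parties stay in their cubes. Moving $x_j$ from the bottom to the top of $Q_{k_j}$ lowers each $v_1^t$ by at least $\ell-2(n-1)\gamma>3\alpha$.

Lemma 3 gives a point in the interior of $Q_{k_j}$ where $A_1$ jumps by at least $T$. Enclose it strictly between grid points $x_j^-<x_j^+$ that differ by at most $2/m$ in each coordinate. From $x_j^-$ to $x_j^+$, party 1 loses at least $T$ seats, and only party $j$ can gain. Thus $A_j$ rises by at least $T$.

Finally, move all parties $j\ge2$ from $x_j^-$ to $x_j^+$ together. By (★), each gains at least $T$ seats, so $A_1$ falls by at least $(n-1)T$. Meanwhile $V_1$ falls by at most
$$2(n-1)T(1/m+\gamma)\le2nT/m<2\varepsilon .$$
Hence $2\alpha>(n-1)T-2\varepsilon$, a contradiction. ∎

## 4 Randomized Methods and Expected Deviation

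A *monotone lottery* is a random monotone rule, jointly measurable in the random seed and the instance. Theorem 1 applies to each realization. Still, an instance fixed before the draw may miss the places where the realized rule is bad. The next theorem determines how much this helps.

**Theorem 2.** *Let $n\ge3$ and $H^t=1$ for all $t$. There is an online monotone lottery that gives seat $t$ to party $i$ with probability $v_i^t$ and satisfies $\mathbb E|A_i-V_i|\le\sqrt T/2$ for every instance and party. Conversely, every monotone lottery has an instance with $\mathbb E|A_1-V_1|\ge c\sqrt T$, where $c>0$ is an absolute constant.*

The lower bound rests on an average-case version of the kernel argument above. Let $\mathcal D$ be the distribution on $(-1,1)^T$ with independent coordinates of density $\cos^2(\pi z/2)$. For a three-party rule, put $D=A_1(-\mathbf 1,-\mathbf 1)-A_1(\mathbf 1,\mathbf 1)$.

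**Lemma 4.** *There is an absolute constant $c'>0$ such that every monotone three-party rule for single-seat elections with $D\le T/2$ satisfies $\mathbb E|A_1(p,q)-V_1(p,q)|\ge c'\sqrt T$ for independent $p,q\sim\mathcal D$.*

The proof is in Appendix B.

*Proof of Theorem 2.* The upper bound uses the standard exponential race. Draw independent unit exponential variables $E_i^t$, and give seat $t$ to the party maximizing $v_i^t/E_i^t$, breaking ties by index. Every realization is monotone. Party $i$ wins seat $t$ with probability $v_i^t$, independently over $t$. Thus $A_i$ has mean $V_i$ and variance at most $T/4$.

For the lower bound, merge parties so that $n=3$. Let $\beta$ be the supremum of $\mathbb E|A_1-V_1|$ over instances. If $\beta>T/100$, we are done. Otherwise, since $\nu(-1,-1)-\nu(1,1)<0.43$,
$$\mathbb ED\le0.43\,T+2\beta\le0.45\,T .$$
By Markov's inequality, $D\le T/2$ with probability at least $1/10$. Lemma 4 and Fubini's theorem give $\beta\ge c'\sqrt T/10$. ∎

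## 5 Monotonicity under Vote Transfers

In the introductory example, new voters changed the turnout of an election. We now hold turnout fixed, and we allow zero counts.

A method is *transfer monotone* if $A_i$ does not decrease when, in every election, party $i$'s quota weakly rises and all other quotas weakly fall. Monotonicity implies this property. A method *skips uncontested elections* if deleting an election in which one party has all the votes does not change its decisions in the other elections.

**Theorem 3.**

1. *For all $n\ge2$ and all house sizes, there is a transfer monotone online method with deviation at most $\lceil\log_2n\rceil$. It satisfies local quota on single-seat elections with positive votes.*
2. *Let $n\ge3$ and $H^t=1$ for all $t$. Suppose that a transfer monotone online method satisfies local quota, skips uncontested elections, and gives the first seat to a party with the most votes. Then its deviation after $T$ elections is at least $T/4$.*

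The order in part 1 is optimal, since every online method has deviation at least $\sum_{k=2}^n1/k$ on some single-seat instance [Tijdeman 1980]. Our method uses the familiar device of splitting seats along a binary tree. It divides a group's $m$th seat according to the votes at the moment when the group's own cumulative quota was $m-1$.

The greedy method of CCGV, with uncontested elections skipped, meets the other three conditions of part 2. So it is not even transfer monotone. Both parts are proved in Appendix C.

## 6 Concluding Remarks

In one election, monotonicity costs a bounded number of seats. With three or more parties, the worst case pays this cost again in every election, whatever the method knows about the past or the future.

Two questions remain open. For fixed house sizes, Theorem 1 gives the linear growth of the optimal deviation but not its constant. Also, we do not know whether transfer monotonicity, local quota, and bounded deviation are compatible without the two additional assumptions of Theorem 3(2).

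## Appendix

## A Proofs Deferred from Section 3

### A.1 Proof of Lemma 1

Let $M=\sum_tH^t$. Each $A_i$ is bounded and monotone in every coordinate of $(p,q)$, hence locally integrable. Derivatives of nonsmooth functions are taken in the sense of distributions. We begin with a planar statement.

**Claim 1.** *Let $F:\mathbb R^3\to\mathbb N_0^3$ have coordinate sum $M$ and be invariant under adding multiples of $\mathbf 1$. Suppose that $F_i$ is nonincreasing in $z_j$ for $j\ne i$. In the plane $z=(0,r,s)$, there are at most $6(M+1)^2$ lines of the form $z_i-z_j=d$ such that $F$ is constant on each open cell of their arrangement. Across an edge on a line $z_i-z_j=d$, the coordinate $F_k$ with $k\notin\{i,j\}$ does not change. Moreover, $\partial_sF_2=\partial_rF_3$.*

*Proof.* Let $C=F^{-1}(a)$ be nonempty, and let $z,z'\in C$. The coordinatewise maximum $z\vee z'$ agrees with $z$ or $z'$ in coordinate $i$ and dominates that point elsewhere. So $F_i(z\vee z')\le a_i$ for every $i$, and the constant sum forces $z\vee z'\in C$. Likewise the minimum $z\wedge z'$ lies in $C$.

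Put $d_{ij}=\sup_C(z_i-z_j)$, and suppose that $y_i-y_j<d_{ij}$ for all $i\ne j$. By invariance there are $z^{ij}\in C$ with $z^{ij}_i=y_i$ and $z^{ij}_j\le y_j$. Then $y=\bigvee_i\bigwedge_{j\ne i}z^{ij}$ lies in $C$. Thus $C$ lies between the open and the closed polygon defined by the $d_{ij}$. There are at most $(M+1)^2$ sets $C$, which gives the lines.

At an interior point of an edge on $z_i-z_j=d$, raising $z_i$ crosses the edge one way and raising $z_j$ crosses it the other way. Neither can increase $F_k$, so $F_k$ is equal on both sides.

Consequently, only edges on lines $r-s=d$ contribute to $\partial_sF_2$ and $\partial_rF_3$. On such an edge, $F_2$ and $F_3$ have opposite jumps, and the normal has opposite components. The contributions therefore agree. ∎

**Step 1: two uses of the claim.** First vary the logarithms of the counts in election $t$ alone. Claim 1 and Fubini's theorem give $\partial_{q_t}A_2=\partial_{p_t}A_3$. Hence
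$$\partial_{p_t}\partial_{q_u}A_2=\partial_{p_t}\partial_{p_u}A_3,\qquad\partial_{p_t}\partial_{q_u}A_3=\partial_{q_t}\partial_{q_u}A_2 .$$
Both expressions are symmetric in $t$ and $u$. As $A_1=M-A_2-A_3$, we obtain John's equation
$$\partial_{p_t}\partial_{q_u}A_1=\partial_{p_u}\partial_{q_t}A_1 .\tag{2}$$

Next multiply party $i$'s counts in all elections by $e^{z_i}$. This traces a slice. By Claim 1, $A_1$ does not jump across the lines $r-s=d$. So, outside finitely many lines, it is a step function on a rectangular grid.

Let $\mu_{p,q}$ be the signed measure that gives each grid vertex the mixed difference of $A_1$ over the four adjacent cells. It has integer weights, and its number of atoms is bounded in terms of $M$. By monotonicity, the limits of $A_1$ as $r$ or $s$ tends to $+\infty$ are the minima that define $f$ and $g$. Summing mixed differences therefore gives, outside the lines,
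$$A_1(p+r\mathbf 1,q+s\mathbf 1)=f(p+r\mathbf 1)+g(q+s\mathbf 1)+\mu_{p,q}\big((r,\infty)\times(s,\infty)\big).\tag{3}$$
It remains to show that, for all $(p,q)$,
$$\mu_{p,q}=\sum_kw_k\,\delta_{(b_k-\lambda_k\cdot p,\;c_k-\lambda_k\cdot q)},\tag{4}$$
with distinct triples and probability vectors $\lambda_k$. Here $\delta_{(r,s)}$ is a unit point mass.

**Step 2: test functions.** For a complex-valued $\psi\in C_c^\infty(\mathbb R^2)$, define
$$I[\psi](p,q)=\iint A_1(p+r\mathbf 1,q+s\mathbf 1)\,\psi(r,s)\,dr\,ds .$$
If $(p,q)$ moves by at most $\eta$ in the maximum norm, the slice function stays between its translates by $\pm(\eta,\eta)$. Hence $I[\psi]$ is continuous. By (3), $\int\phi\,d\mu_{p,q}=I[\phi_{rs}](p,q)$ for every test function $\phi$, where subscripts denote derivatives. This integral is therefore continuous too.

Sum (2) over $u$, integrate against $\psi$ along slices, and integrate by parts. This gives
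$$\partial_{p_t}I[\psi_s]=\partial_{q_t}I[\psi_r]=:J_t[\psi].\tag{5}$$

**Claim 2.** *For each $L>0$ there is a compact square $S\subset\mathbb R^2$ with the following properties on the set $\|(p,q)\|_\infty<L$. The measure $\mu_{p,q}$ is supported in $S$, and $J_t[\psi]=0$ whenever the support of $\psi$ is disjoint from $S$.*

*Proof.* Let $F$ be the rule on the slice through $(0,0)$, and let $d\ge0$ bound the absolute offsets of its lines. For $G\ge0$ and $z=(0,r,s)$, define six open convex regions
$$\Omega_k^\pm(G)=\{(r,s):\pm(z_k-z_i)>G\text{ for both }i\ne k\}.$$
No line involving $k$ meets $\Omega_k^\pm(d)$. By Claim 1, $F_k$ is constant there off the remaining lines, and by monotonicity it has the same value on them.

If $\|(p,q)\|_\infty<L$, the value of $A_k$ at position $z$ of the slice through $(p,q)$ lies between $F_k(z-2Le_k)$ and $F_k(z+2Le_k)$. So $A_k$ is constant on $\Omega_k^\pm(G)$ for $G=d+2L$.

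For $k=3$, the totals $A_1$ and $A_2$ are nonincreasing in $s$ and have constant sum on this region. Hence $A_1$ does not depend on $s$ there. Likewise it does not depend on $r$ when $k=2$, and it is constant when $k=1$. Thus no region contains an atom. Also, if $\psi$ is supported in one region, then $I[\psi_s]$ or $I[\psi_r]$ vanishes for all these $(p,q)$, so $J_t[\psi]=0$.

The regions cover the complement of $S=[-2G,2G]^2$. A partition of unity finishes the proof. ∎

**Step 3: moments.** For $\theta\in\mathbb C$ and $m\in\mathbb N_0$, put
$$P_{\theta,m}(p,q)=\int(r+\theta s)^m\,d\mu_{p,q}.$$
Given $L$, choose a test function $\phi$ equal to $(r+\theta s)^m$ near $S$. Then $P_{\theta,m}=I[\phi_{rs}]$ for $\|(p,q)\|_\infty<L$, and $\phi_s-\theta\phi_r$ vanishes near $S$. By (5) and Claim 2,
$$(\partial_{q_t}-\theta\,\partial_{p_t})P_{\theta,m}=J_t[\phi_s-\theta\phi_r]=0 .\tag{6}$$
Since $L$ is arbitrary, $P_{\theta,m}$ is continuous and satisfies (6) everywhere.

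A finitely supported signed measure on $\mathbb R$ or $\mathbb C$ is determined by its power sums, by the Vandermonde determinant. So (6) has two consequences.

- (a) For real $\theta$, the image of $\mu_{p,q}$ under $(r,s)\mapsto r+\theta s$ is unchanged when $(p,q)$ moves in direction $(-\theta e_t,e_t)$.
- (b) For $\theta=\mathrm i$, (6) is the Cauchy–Riemann system. Its distributional solutions are holomorphic, so $P_{\mathrm i,m}$ is an entire function of $p+\mathrm iq$.

**Step 4: the atoms move affinely.** Choose $(p^0,q^0)$ at which $\mu_{p,q}$ has the largest number of atoms. If there are none, (4) is trivial. Otherwise choose three distinct real values of $\theta$ whose projections separate the atoms. Surround the atoms by small discs whose images are disjoint under each of the three projections.

By Step 2, every disc contains an atom for all $(p,q)$ in a small open box $U$ around $(p^0,q^0)$. By maximality, each disc contains exactly one atom $(r_k,s_k)$, and there are no others. The same argument with smaller discs, at any point of $U$, shows that $r_k$ and $s_k$ are continuous. The weights $w_k$ are continuous integers, hence constant on $U$.

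By (a), for each of the three values of $\theta$,
$$0=(\partial_{q_t}-\theta\partial_{p_t})(r_k+\theta s_k)=\partial_{q_t}r_k+\theta\,(\partial_{q_t}s_k-\partial_{p_t}r_k)-\theta^2\,\partial_{p_t}s_k .$$
All three coefficients must vanish. Thus $r_k$ depends only on $p$, and $s_k$ only on $q$. The common value $\partial_{p_t}r_k=\partial_{q_t}s_k$ is then a constant, which we call $-\lambda_{k,t}$. This proves (4) on $U$. The triples are distinct because the atoms are.

The complex power sums of both sides of (4) are entire in $p+\mathrm iq$, by (b), and they agree on $U$. They therefore agree everywhere, and (4) holds for all $(p,q)$.

**Step 5: the directions are probability vectors.** Replacing $p$ by $p+\eta\mathbf 1$ translates $\mu_{p,q}$ by $(-\eta,0)$. For small $\eta$, this gives $\lambda_k\cdot\mathbf 1=1$.

If $\lambda_k$ had a negative entry, there would be a vector $u>0$ with $\lambda_k\cdot u=0$. For all small $\tau$, the measure $\mu_{p^0+\tau u,\,q^0+\tau u}$ would then have an atom at one fixed position $(r,s)$. At an atom, $A_1$ is strictly larger at $(r-\eta,s-\eta)$ than at $(r+\eta,s+\eta)$ for every $\eta>0$. So
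$$\tau\mapsto A_1(p^0+r\mathbf 1+\tau u,\;q^0+s\mathbf 1+\tau u)$$
would be strictly decreasing on an interval. This is impossible for an integer-valued function.

Substituting (4) into (3) proves (1). ∎

### A.2 Proof of Lemma 2

Put $r_k=b_k-\lambda_k\cdot p$ and $s_k=c_k-\lambda_k\cdot q$. Shrink $\delta$ slightly and perturb $(p,q)$ by a smaller amount. This keeps every counted index and does not increase the left side of the claimed inequality. We may thus assume that $r_k\ne r_l$ and $s_k\ne s_l$ whenever $\lambda_k\ne\lambda_l$.

Work on the slice through $(p,q)$, outside finitely many lines. By (1), $A_1$ is a constant plus an integer combination of functions $\mathbb I[r<\rho]$ and $\mathbb I[s<\sigma]$, plus the terms $w_k\,\mathbb I[r<r_k]\,\mathbb I[s<s_k]$.

For each direction $\lambda$, let $G_\lambda$ collect the product terms with $\lambda_k=\lambda$, together with the one-variable terms that jump on their lines $r=r_k$ and $s=s_k$. Let $G_0$ collect the rest. No two of these functions jump on the same line. Every jump of one of them is therefore a jump of $A_1$, so each is nonincreasing in $r$ and $s$.

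If $k$ is a counted index, then $G_{\lambda_k}$ has mixed difference $w_k\ne0$ at $(r_k,s_k)\in(-\delta,\delta)^2$. It is thus nonconstant on this square. It drops by at least $1$ between points sufficiently close to the lower and upper corners. Summing over the directions proves the lemma. ∎

### A.3 Proof of Lemma 3

For almost every $q$, identity (1) holds for almost every $p$. Fix such a $q$, and combine the terms that have the same hyperplane $E=\{p:\lambda_E\cdot p=b_E\}$. Then, almost everywhere,
$$A_1(p,q)=f(p)+g(q)+\sum_Em_E\,\mathbb I[\lambda_E\cdot p<b_E],\qquad m_E\in\mathbb Z.\tag{7}$$
The function $f$ is nonincreasing. It satisfies $0\le f\le\alpha$, because $V_1(p,q')\to0$ as all coordinates of $q'$ tend to $+\infty$.

Fix $t$. Choose points $p,p'$ that satisfy (7) and differ only in coordinate $t$. Take $\underline p_t<p_t<p_t'<\overline p_t$ so close to the endpoints that $V_1(p,q)-V_1(p',q)>3\alpha$. Take the other coordinates so large that all indicators with $\lambda_E\ne e_t$ vanish at both points. This is possible because each $\lambda_E$ is a probability vector. Then
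$$A_1(p,q)-A_1(p',q)>\alpha\ge f(p)-f(p').$$
By (7), some hyperplane $E_t=\{p:p_t=p_t^*\}$ with $\underline p_t<p^*_t<\overline p_t$ has $m_{E_t}\ge1$. Doing this for each $t$ defines $p^*$.

Almost every line parallel to $\mathbf 1$ meets the hyperplanes at distinct points and satisfies (7) almost everywhere. Choose such a line through a point $\tilde p$ with $\|\tilde p-p^*\|_\infty<\delta/2$. Its segment between $\tilde p\pm\frac\delta2\mathbf 1$ lies between $p^*\pm\delta\mathbf 1$ and crosses every $E_t$.

Since $f$ is nonincreasing, $A_1$ drops by at least $1$ at each of these $T$ crossings. It never increases along the segment, so its total drop is at least $T$. ∎

## B Proof of Lemma 4

On the open cube $(-1,1)^{2T}$, each product in (1) with $|b_k|\ge1$ or $|c_k|\ge1$ has a constant factor. By Lemma 2, the remaining products have at most $D\le T/2$ distinct directions. Let $W$ be the common kernel of these directions, and let $d=\dim W\ge T/2$.

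Draw $p\sim\mathcal D$. Draw $p'$ from the conditional law of $p$ given its projection on $W^\perp$, conditionally independently of $p$. Draw $q,q'\sim\mathcal D$ independently of each other and of $(p,p')$.

Each of the four resulting pairs has law $\mathcal D\times\mathcal D$, so (1) holds at all four almost surely. Since $p-p'\in W$, we get $\Box A_1(p,p';q,q')=0$. Hence
$$4\,\mathbb E|A_1-V_1|\ge\mathbb E|X|,\qquad X=\sum_tZ_t,\quad Z_t=\Box\nu(p_t,p_t';q_t,q_t').\tag{8}$$

We next show that $p$ and $p'$ are far apart, by the integration by parts behind the Cramér–Rao inequality. Let $\sigma(p)$ be the gradient of the logarithm of the density of $\mathcal D$. Its coordinates $-\pi\tan(\pi p_t/2)$ are independent, with mean $0$ and variance $\pi^2$. If $\Pi$ is the orthogonal projection on $W$, then $\mathbb E\|\Pi\sigma\|^2=\pi^2d$.

The density, extended by zero, is continuously differentiable and compactly supported. Integrating by parts on the affine space $p'+W$ gives $\mathbb E\langle p-p',\Pi\sigma(p)\rangle=-d$. By the Cauchy–Schwarz inequality,
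$$\mathbb E\|p-p'\|^2\ge d/\pi^2\ge T/(2\pi^2).$$

The mixed derivative $\nu_{rs}=2e^{r+s}/(1+e^r+e^s)^3$ is at least some $\kappa>0$ on $[-1,1]^2$. Therefore
$$\kappa\,|p_t-p_t'|\,|q_t-q_t'|\le|Z_t|\le2 .$$
Given $(p,p')$, the $Z_t$ are independent. They are also symmetric, since exchanging $q_t$ and $q_t'$ changes the sign of $Z_t$. It follows that
$$\mathbb EX^2\ge\kappa^2\,\mathbb E(q_1-q_1')^2\cdot\frac T{2\pi^2},\qquad\mathbb EX^4\le48\,T^2 .$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, which is at least a constant times $\sqrt T$. With (8), this proves the lemma. ∎

## C Proof of Theorem 3

**Part 1.** Place the parties at the leaves of a binary tree of depth $\lceil\log_2n\rceil$, and identify each node with the set of parties below it. Let $V_S(\tau)$ be the cumulative quota of node $S$, interpolated linearly between integer times.

For a child $C$ of $S$, define $\phi_C$ by $\phi_C(V_S(\tau))=V_C(\tau)$. This function is well defined, nondecreasing, and 1-Lipschitz. At time $t$ it is known on $[0,V_S(t)]$. If $L$ and $R$ are the children of $S$, then $\phi_L(z)+\phi_R(z)=z$.

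At time $t$, give the root all seats awarded so far. If $A_S=0$, its children get no seats. Otherwise set
$$A_L=\lfloor\phi_L(A_S-1)\rfloor+1,\qquad A_R=\lceil\phi_R(A_S-1)\rceil .\tag{9}$$
These numbers sum to $A_S$, and each child satisfies $\phi_C(A_S-1)\le A_C\le\phi_C(A_S-1)+1$.

Induction down the tree gives $A_S-1\le V_S(t)$, so (9) uses only known values. Moreover, $A_C$ is a nondecreasing function of $A_S$ that does not change with time. Hence no seat is revoked, and the method is online.

We have just seen that no surplus exceeds $1$. The Lipschitz property gives $V_C(t)-A_C\le V_S(t)-A_S+1$, and this also holds when $A_S=0$. So no deficit exceeds the depth of the tree. On single-seat elections with positive votes, every allocation satisfies local quota.

For transfer monotonicity, let primes denote an instance obtained by transfers to party $i$. Let $C\ni i$ be a child of $S$, with sibling $B$. Then $V_C'\ge V_C$ and $V_B'\le V_B$ at all times. Suppose that $V_S(\tau)=z=V_S'(\tau')$.

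- If $\tau'\ge\tau$, then $V_C'(\tau')\ge V_C(\tau)$.
- If $\tau'<\tau$, then $V_B'(\tau')\le V_B(\tau)$, which gives the same inequality.

Thus $\phi_C'\ge\phi_C$ wherever both are defined. By (9), $A_S'\ge A_S$ implies $A_C'\ge A_C$. Following the path from the root to $i$ gives $A_i'\ge A_i$.

**Part 2.** Give no votes to parties beyond the third. Consider the following quota vectors for the first election.

| $k$ | $u^k$ | Winner of the first seat |
|---|---|---|
| 0 | $(0,\ 1,\ 0)$ | 2 |
| 1 | $(0.25,\ 0.39,\ 0.36)$ | 2 |
| 2 | $(0.32,\ 0.32,\ 0.36)$ | 3 |
| 3 | $(0.39,\ 0.25,\ 0.36)$ | 1 |
| 4 | $(0.75,\ 0.25,\ 0)$ | 1 |

Follow $u^k$ by $m$ copies of $u^4$, and let $y_k$ be the number of these later seats won by party 1. By local quota, party 2 wins the other $m-y_k$.

The changes $u^1\to u^0$ and $u^3\to u^2$ are transfers to party 2 that do not affect whether it wins the first seat. Hence $y_0\le y_1$ and $y_2\le y_3$. The changes $u^1\to u^2$ and $u^3\to u^4$ are transfers to party 1 that do not affect whether it wins the first seat. Hence $y_1\le y_2$ and $y_3\le y_4$.

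Let $Y_m$ be party 1's total after $m$ copies of $u^4$. Since $u^0$ is skipped, $y_0=Y_m$. Therefore $Y_{m+1}=1+y_4\ge1+Y_m$. So party 1 wins all $T$ seats, while its cumulative quota is $3T/4$. ∎
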